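# A Short Proof of ε-Optimality for the Generalized Bayesian Stochastic Estimator Learning Automaton

Claude

*Autonomous unpublished manuscript*

## Abstract

Jiang, Li, Li, Tang and Chen introduced the Generalized Bayesian Stochastic Estimator (GBSE) learning automaton. Their main theorem is that it is ε-optimal in every stationary binary-response environment with a unique best action. We give a short, self-contained proof whose only probabilistic tools are the strong law of large numbers and Markov's inequality. The idea is to draw all the randomness in advance, after which convergence is a matter of counting gains and losses. We show that, for positive initial probabilities, bounded perturbation parameter and large resolution $n$, the automaton is absorbed at the best action within $O(n)$ rounds with probability arbitrarily close to one. The waiting time necessarily grows with $n$, which corrects the order of quantifiers in the original statement. In one boundary case the published update can give a negative probability. The proof covers every completion of that case which lowers no probability by more than one step.

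*Keywords:* Learning Automata, ε-optimal, Bayesian estimator, coupling

## 1. Introduction

A learning automaton (LA) searches for the best of finitely many actions by sampling them from a probability vector and adjusting that vector to the responses it receives [2]. Its basic theoretical guarantee is ε-optimality: with small enough steps, it settles on the best action with probability close to one.

Thathachar and Sastry [3] guided the adjustment by running estimates of the reward probabilities. Later schemes discretized the steps [4, 5], pursued all actions ranked above the selected one [6], and perturbed the estimates at random [7]. The GBSE of Jiang et al. [1] combines these features with a Bayesian estimator.

The classical proofs for such schemes [4, 5, 7, 8] have three stages: every action is sampled often, the estimates become correctly ranked, and the probability of the best action climbs to one. Martin and Tilak [9] observed that the ranking must be correct at all later times simultaneously, which those proofs do not establish. They closed the gap for continuous pursuit with a vanishing step size. Zhang et al. treated discretized and Bayesian pursuit by submartingales and regular functions [10, 11], and studied the finite-time behavior of discretized pursuit [12]. The proof for the GBSE in [1] uses three lemmas and the submartingale convergence theorem, and refers to [9] for its last estimate.

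We keep the classical outline, and with it the observation of [4, 5] that small steps leave time for exploration. We also borrow two standard devices: the pre-sampled table of rewards from bandit theory [13, Section 4.6], and the coupling of distributions through a common lower bound [14]. Our contributions are the following.

- We prove the main theorem of [1] by one counting argument. A single application of the strong law supplies exploration, permanent correct ranking and enough rewards for absorption.
- In the setting of [1], the argument gives more than ε-optimality. The probability of the best action reaches exactly one, the time needed is linear in $n$, and the perturbation parameter need only be bounded.
- We make two necessary corrections to the formulation in [1]. The update must be completed in a boundary case, and the waiting time must depend on $n$.

Section 2 fixes the notation. Section 3 describes the scheme and proves the theorem. Section 4 compares the proof with earlier ones, and Section 5 concludes.

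## 2. Learning Automata and Bayesian Estimator

### 2.1. LA and Stochastic Environment

There are $r\ge2$ actions $\alpha_1,\dots,\alpha_r$. Whenever $\alpha_j$ is selected, it is rewarded with probability $d_j$, independently of the past, and is penalized otherwise. As in [1], the best action $\alpha_m$ is unique, so

$$\theta=d_m-\max_{j\ne m}d_j>0 .$$

In particular $d_m>0$. The action probabilities after round $t$ form the vector $\mathbf P(t)=(p_1(t),\dots,p_r(t))$. The initial vector is fixed and has positive entries, and we put

$$c=\tfrac12\min_j p_j(0).$$

Thus $0<rc\le 1/2$, and the usual uniform start has $c=1/(2r)$.

### 2.2. Bayesian Estimator

Let $S_j(k)$ be the number of rewards in the first $k$ selections of $\alpha_j$. When $\alpha_j$ has been selected $k$ times, its stochastic estimate is

$$u_j=\frac{1+S_j(k)}{2+k}+\frac{\gamma V}{2+k}. \tag{1}$$

The first term is the posterior mean of $d_j$ under a uniform prior. In the second, $\gamma>0$ is the perturbation parameter, and $V$ is uniform on $(-1,1)$ and drawn afresh for each action and round.

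## 3. Generalized Bayesian Stochastic Estimator Learning Automata (GBSE)

### 3.1. The GBSE Scheme

Let $n$ be the resolution parameter and $\Delta=1/(rn)$ the step size. Round $t=1,2,\dots$ runs as follows.

**GBSE procedure**

*Step 1.* Select an action $\alpha_i$ according to $\mathbf P(t-1)$ and record the response.

*Step 2.* After a penalty, set $\mathbf P(t)=\mathbf P(t-1)$. After a reward, compute all the estimates (1), let $K$ be the number of indices $j$ with $u_j>u_i$, and set

$$
\begin{aligned}
p_j(t)&=p_j(t-1)+\Delta/K &&\text{if } u_j>u_i,\\
p_j(t)&=\max\{p_j(t-1)-\Delta/(r-K),\,0\} &&\text{if } u_j<u_i,\\
p_i(t)&=1-\textstyle\sum_{j\ne i}p_j(t).
\end{aligned}\tag{2}
$$

Any other action tied with $\alpha_i$ keeps its probability.

*Step 3.* If some entry of $\mathbf P(t)$ equals 1, stop. The vector is constant from then on.

Call a round *regular* if the selected action has $p_i(t-1)\ge\Delta$, and *exceptional* otherwise. The first line of (2) is capped at 1 in [6], but this cap is never active in a regular round. In an exceptional round, (2) may fail to give a probability vector even with the cap. For example, let $r=3$ and $p_i(t-1)=\Delta/2$, and let the other two actions share the remaining probability equally and rank above $\alpha_i$. Then $p_i(t)=-\Delta/2$.

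This case is not specified in [1]. We therefore allow **any rule in an exceptional round, provided that it returns a probability vector and lowers no entry by more than $\Delta$.**

One may, for instance, skip the update, or shrink the increments to fit the available probability. One may also replace a negative value $p_i(t)=-s$ by zero and renormalize. Indeed, if the lower-ranked actions lose a total of $L$ in (2), then $s\le\Delta-L$, and renormalizing costs each entry at most a further $s$.

### 3.2. Proof of ε-optimality

**Definition 1.** The scheme is *ε-optimal* if, for all $\epsilon,\delta>0$, there are $n_0<\infty$, $\gamma_0>0$ and finite times $t_0(n)$ such that

$$\Pr\{|p_m(t)-1|<\epsilon\}>1-\delta\qquad\text{whenever } n>n_0,\ \gamma<\gamma_0,\ t\ge t_0(n).$$

In [1], $t_0$ is quantified before $n$. Read literally, that statement is false. By Lemma 1(a) below, one round raises $p_m$ by at most $(r-1)\Delta<1/n$, so

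$$p_m(t)\le p_m(0)+t/n. \tag{3}$$

Hence, for $\epsilon<1-p_m(0)$ and $\delta<1$, the time $t_0$ must grow at least linearly with $n$. Theorem 1 attains this order.

We first read off what is needed from the update rule.

**Lemma 1.**

*(a) Every round returns a probability vector and lowers no entry by more than $\Delta$.*

*(b) In a regular, rewarded round in which $u_m$ is the strictly largest estimate, $p_m$ does not fall. If the selected action is $\alpha_m$, then $p_m$ rises by at least $\Delta/r$ or reaches 1.*

*Proof.* (a) Only regular, rewarded rounds need checking. The actions ranked above $\alpha_i$ gain at most $\Delta$ in total, so $\alpha_i$ loses at most $\Delta\le p_i(t-1)$. Every other entry stays nonnegative and loses at most $\Delta$.

(b) If $i\ne m$, then $p_m$ gains $\Delta/K$. If $i=m$, then $K=0$ and each other action passes $\min\{p_j(t-1),\Delta/r\}$ to $\alpha_m$. Either one of them passes $\Delta/r$, or all of them drop to zero. ∎

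We use two textbook facts. The strong law of large numbers says that averages of independent, identically distributed Bernoulli variables converge almost surely to their mean. Markov's inequality says that $\Pr\{Y>a\}\le E[Y]/a$ for $Y\ge0$ and $a>0$.

**Theorem 1.** *Consider the GBSE of Section 3.1 in a stationary environment with a unique best action $\alpha_m$, started from positive probabilities. Put $C=4r^2/(c\,d_m)$. For every $\delta\in(0,1)$ and every $\gamma_0>0$ there is $n_0<\infty$ such that, for all $n>n_0$ and $0<\gamma\le\gamma_0$,*

$$\Pr\{p_m(t)=1\text{ for all }t\ge\lceil Cn\rceil\}>1-\delta .$$

*In particular, the GBSE is ε-optimal.*

*Proof.* **Drawing the randomness in advance.** For each $j$, draw an infinite sequence of Bernoulli$(d_j)$ responses, and answer the $k$-th selection of $\alpha_j$ with its $k$-th term. Then $S_j(k)$ is defined for all $k$. Also draw the perturbations, and variables $U_1,U_2,\dots$ uniform on $[0,1)$, with all draws independent.

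Reserve for $\alpha_j$ the interval $I_j=[(j-1)c,\,jc)$. In round $t$, give each $\alpha_j$ the initial part of $I_j$ of length $\min\{p_j(t-1),c\}$. Share out the rest of $[0,1)$ from left to right so that $\alpha_j$ has total length $p_j(t-1)$, and select the action that owns $U_t$. Each round reads only unused variables, so this process has the law of the GBSE. Until it stops,

$$p_j(t-1)\ge c\ \text{ and }\ U_t\in I_j\quad\Longrightarrow\quad \alpha_j\text{ is selected in round }t. \tag{4}$$

Let $A_j(t)$ be the number of $s\le t$ with $U_s\in I_j$. By the strong law, almost surely $A_j(t)/t\to c$ and $S_j(k)/k\to d_j$ for all $j$. So almost surely the following hold for all large $N$:

$$\left|\frac{1+S_j(k)}{2+k}-d_j\right|+\frac{\gamma_0}{2+k}<\frac\theta2\qquad\text{for all } j \text{ and all } k\ge A_j(N), \tag{5}$$

$$S_m(A_m(t))\ge \tfrac12\,c\,d_m\,t\qquad\text{for all } t\ge N. \tag{6}$$

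Fix an integer $N\ge1$ for which (5) and (6) hold together with probability greater than $1-\delta/2$. Neither condition involves $n$ or $\gamma$, so $N$ does not depend on them.

**Exceptional rounds are rare.** Let $T=\lceil Cn\rceil$, and let $B$ be the number of exceptional rounds among the first $T$. The actions with probability below $\Delta$ have total probability at most $r\Delta=1/n$, so $E[B]\le T/n\le C+1$. Put $n_0=2(N+C+1)/(rc\delta)$ and let $n>n_0$. Then $N<n\le T$, and by Markov's inequality

$$(N+B)\Delta\le c \tag{7}$$

fails with probability at most $(N+C+1)/(rcn)<\delta/2$.

It remains to show that (5), (6) and (7) force $p_m(T)=1$. This part is deterministic.

**Losses.** During the first $N$ rounds, every $p_j$ stays at least $2c-N\Delta\ge c$, by Lemma 1(a). So the automaton does not stop in these rounds, and by (4) it selects each $\alpha_j$ at least $A_j(N)$ times. By (1) and (5), every estimate computed later satisfies $|u_j-d_j|<\theta/2$, which makes $u_m$ the strictly largest.

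By Lemma 1, up to time $T$ the probability $p_m$ can therefore fall only in the first $N$ rounds and in the $B$ exceptional rounds. Its total loss is at most $(N+B)\Delta\le c$. Thus $p_m(t)\ge c$ for all $t\le T$, and the automaton cannot stop at a wrong action by time $T$.

**Gains.** Suppose that $p_m(T)<1$, so that the automaton has not stopped. By (4), it has selected $\alpha_m$ at least $A_m(T)$ times. By (6), these selections earned at least $c\,d_mT/2\ge2r^2n$ rewards, of which at least $r^2n$ came after round $N$. Those rounds are regular, because $p_m\ge c\ge\Delta$ by (7). By Lemma 1(b), each of them raises $p_m$ by at least $\Delta/r=1/(r^2n)$. The total gain is therefore at least 1, and

$$p_m(T)\ge p_m(0)-c+1>1,$$

a contradiction. Hence $p_m(T)=1$, and the vector is constant from then on. ∎

## 4. Comparison with Earlier Proofs

Table 1 lists the tools on which the closest arguments rely.

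*Table 1: ingredients of ε-optimality proofs.*

| Proof | Scheme | Main tools |
|---|---|---|
| Jiang et al. [1] | GBSE | sampling lemma from [5], consistency lemma and tail estimate from [9], submartingale convergence |
| Martin and Tilak [9] | continuous pursuit, vanishing step | Hoeffding's inequality, comparison of moment generating functions, a summability lemma |
| Zhang et al. [10, 11] | discretized and Bayesian pursuit | sampling and accuracy estimates, submartingales, regular functions |
| Theorem 1 | GBSE | strong law of large numbers, Markov's inequality |

The saving has two sources. First, (5) concerns fixed independent sequences and holds for all large sample sizes at once. The difficulty identified in [9] therefore does not arise, and no tail probabilities have to be summed over time. Nor do we need every action to be selected infinitely often, which is false for an automaton that stops.

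Second, the growth of $p_m$ is counted along each sample path. A submartingale proof has to justify its drift after conditioning on the event that the future estimates stay correctly ranked. Here there is no such conditioning. The same count also handles the truncation at zero in (2) and gives the time bound. Markov's inequality is needed only for the exceptional rounds, which [1] does not treat.

## 5. Conclusions

We have proved that the GBSE is ε-optimal in every stationary binary-response environment with a unique best action, for positive initial probabilities and every completion of the update allowed in Section 3.1. For a uniform start, bounded $\gamma$ and large $n$, it is absorbed at the best action within $\lceil 8r^3n/d_m\rceil$ rounds with probability arbitrarily close to one. By (3), the linear dependence on $n$ cannot be improved. The proof uses the rewarded update only through Lemma 1, so it applies unchanged to any reward-inaction rule that has those two properties and is driven by the estimator (1).
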